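# A local-to-global principle for random regular constraint satisfaction problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite spin systems with hard constraints on random graphs with bounded prescribed degrees. We assume that the constraints mix along long paths and that the natural divisibility conditions hold. We also assume that the exponential rate of the second moment is maximized only by independent pairs, or that a weaker planted condition holds. We prove that for every $A$ there is $M$ such that, outside an event of probability $O(n^{-A})$, the system has a solution whenever all its subgraphs with at most $M$ vertices do. For existence questions in this class, the theorem replaces small subgraph conditioning, and it identifies the failure probability to every polynomial order. As an application, for large $k$ and throughout the condensation regime, we find the exact asymptotics of the probability that random regular $k$-NAE-SAT is unsatisfiable. We also show that for $4\le q\le d<2(q-1)\log(q-1)$, almost every labeled $d$-regular graph that is not $q$-colorable contains $K_{q+1}$.

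## 1. Introduction

The second moment method typically shows that a random constraint satisfaction problem has a solution with probability bounded away from zero. A separate argument must then bring this probability close to one. When the constraints are independent, Friedgut's theorem [Fri99] often does so.

When the degrees are fixed, the standard tool is the small subgraph conditioning of Robinson and Wormald [RW92, RW94, Jan95]. One computes the second moment up to a factor $1+o(1)$, computes the effect of each short cycle, and checks that the two answers agree. This check can be hard. For the spin system that encodes the clusters of random regular NAE-SAT, Nam, Sly and Sohn [NSS2] obtained it only indirectly, through a martingale and Fourier analysis of a rescaled partition function.

Their work suggests two questions. Does existence follow automatically once the exponential rate of the second moment is understood? And on the rare instances with no solution, what goes wrong? We answer both for a general class of finite spin systems.

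We describe the setting for $d$-regular graphs. Section 2 gives the general one, which includes factor graphs and random literals. Each half-edge carries a spin from a finite set, and the two spins on an edge must correspond under a fixed involution. The tuple of spins at a vertex must lie in the support of a probability measure $\mu$, all of whose marginals equal $\nu$. The first moment of the number of solutions with statistics $\mu$ has exponential rate
$$\Sigma=H(\mu)-\tfrac d2H(\nu).$$
Pairs of solutions with joint statistics $\rho$ at vertices and $\bar\rho$ at half-edges contribute to the second moment at rate
$$\Sigma_2(\rho)=H(\rho)-\tfrac d2H(\bar\rho).$$
Our two hypotheses are the following.

- **(M)** Any two spins can be joined along any sufficiently long path.
- **(S)** $\Sigma_2(\rho)<2\Sigma$ unless $\bar\rho=\nu\otimes\nu$.

We also allow a weaker form (P) of (S), in which strongly correlated pairs need only be controlled in the planted model. An *obstruction* is a subgraph on which the constraints have no solution. The size $n$ is *admissible* if the equations that balance the numbers of spins have an integer solution.

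**Theorem 1.1.** *Consider a finite spin system, as in Section 2, that satisfies (M) and either (S) or (P). For every $A>0$ there is $M$ such that the following holds for admissible sizes. With probability $1-O(n^{-A})$, either the random graph $G$ contains an obstruction with at most $M$ vertices, or it has at least $\frac12\exp(n\Sigma-n^{0.9})$ solutions. In particular,*
$$\mathbb P(G\text{ has no solution})=\mathbb P(G\text{ contains an obstruction with at most }M\text{ vertices})+O(n^{-A}).$$

Under (M), a minimal obstruction is either a cycle of bounded length or has more edges than vertices. So if short cycles are not obstructions, a solution exists with probability $1-O(1/n)$. No cycle counts or Hessians have to be computed. The maximum in (S) may even be degenerate, and under (P) the second moment may be exponentially too large.

### 1.1. Applications

Consider random $d$-regular $k$-NAE-SAT with $n$ variables, generated by the configuration model with independent uniform literals. Let $(\alpha_{\rm cond},\alpha_{\rm sat})$ be its condensation regime [SSZ], and let $k_0$ be the absolute constant of [NSS2]. Ding, Sly and Sun [DSS16] proved that below $\alpha_{\rm sat}$ the formula is unsatisfiable with probability $o(1)$.

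**Theorem 1.2.** *Let $k\ge k_0$ and $d/k\in(\alpha_{\rm cond},\alpha_{\rm sat})$, and let $n\to\infty$ with $k\mid nd$.*

*(a) For every $A$ there is $M$ such that, with probability $1-O(n^{-A})$, the formula is satisfiable or contains an unsatisfiable set of at most $M$ clauses.*

*(b) The formula is unsatisfiable with probability*
$$(1+o(1))\,\frac{(d)_k}{2^{k-1}k\,d^{k-1}}\;n^{-(k-2)}.$$

*(c) Conditioned on no clause containing a variable twice, the formula is unsatisfiable with probability $\Theta\big(n^{-(k-2)2^{k-1}}\big)$.*

Now let $G_{n,d}$ be a uniformly random labeled simple $d$-regular graph.

**Theorem 1.3.** *(a) Let $4\le q\le d<2(q-1)\log(q-1)$, and let $n\to\infty$ with $nd$ even. Then*
$$\mathbb P(\chi(G_{n,d})>q)\sim\mathbb P(K_{q+1}\subset G_{n,d})\sim\frac{((d)_q)^{q+1}}{(q+1)!\,d^{q(q+1)/2}}\;n^{-(q+1)(q-2)/2}.$$

*(b) Let $d\ge3$ and let $n$ be even. For every $A$ there is $M$ such that, with probability $1-O(n^{-A})$, the graph $G_{n,d}$ is $d$-edge-colorable if all its subgraphs with at most $M$ vertices are.*

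### 1.2. Related works

Small subgraph conditioning is surveyed in [Wor99]. It has been used on regular models for colorings [KPW10, CEH16], for $k$-SAT [CW18], and recently for orientations [GIL26] and complex partition functions [CWZ26]. Coja-Oghlan, Kapetanopoulos and Müller [CKM20] carried it out for a broad class of problems with independent constraints. The martingale alternative is due to [DSS16], and [NSS2] combines the two methods. These arguments bound the failure probability by $o(1)$. Small subgraph conditioning also yields limit laws and contiguity, which Theorem 1.1 does not address.

Entropy conditions like (S) are known to produce *approximate* solutions, with $o(n)$ violated constraints; see Backhausz, Bordenave and Szegedy [BBS22]. Csóka and Harangi [CH26] obtain approximate solutions from a planted criterion. The content of Theorem 1.1 is the removal of the last violations.

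Scott and Sorkin [SS10] showed that, below the pure literal threshold, an unsatisfiable formula with independent clauses typically has a small unsatisfiable subformula. Theorem 1.2 gives such a statement for a regular model just below its satisfiability threshold.

### 1.3. Proof ideas

We first allow violated edges, at a heavy price. Following Frieze [Fr90], we combine a crude second moment bound with Azuma's inequality. This shows that the resulting soft partition function is large, except with superpolynomially small probability. Moreover, two samples from the soft measure have polynomially small overlap.

We then show that a violated edge can be repaired. As in [DSS16, NSS2], we cut out its neighborhood and view the partition function of the rest as a function of the boundary spins. We compare this function with the soft measure on graphs obtained by *joining boundary half-edges to one another*. In such a graph the new edges are uniformly random, so small overlap makes their spins nearly independent (cf. [BC16]). Each exception costs a power of $n$. Hence, up to probability $n^{-A}$, the number of exceptions is bounded in terms of $A$, *however large the neighborhood is*.

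This is a sensitivity bound for the boundary function. We adapt Nisan's argument from Boolean complexity [Nis91] to turn it into a certificate: once boundedly many boundary spins are fixed, the others can be changed freely, subject to conservation laws. By (M), these few fixed spins cannot prevent a repair at the center of a large neighborhood. The repair gains more weight than it costs, so labelings with violated edges cannot dominate.

### 1.4. Notational conventions

Implicit constants depend on the model and on parameters that have been fixed, never on $n$. An event holds *with overwhelming probability* if it fails with probability $n^{-\omega(1)}$. We write $H$ for entropy, $\mathrm{KL}$ for relative entropy and $(d)_k$ for the falling factorial. The *excess* of a graph is its number of edges minus its number of vertices.

## 2. The combinatorial model

### 2.1. Graphs and spins

Fix a finite set of vertex *types*, and a finite set of *classes* with an involution $c\mapsto\bar c$. A vertex of type $t$ has $d_t\ge1$ numbered half-edges. The $i$-th has class $c(t,i)$, and every class occurs. Fix numbers $p_t>0$, put $m_c=\sum_{c(t,i)=c}p_t$, and assume that $m_c=m_{\bar c}$.

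Let $n_t$ be integers with $|n_t-p_tn|\le n^{2/3}$. The random multigraph $G$ has $n_t$ vertices of type $t$. Its edges form a uniformly random perfect matching of the half-edges that joins class $c$ to class $\bar c$.

A *spin system* consists of the following data.

- Disjoint finite sets $\mathcal X_c$ of spins, with union $\mathcal X$, and an involution $a\mapsto\bar a$ that maps $\mathcal X_c$ to $\mathcal X_{\bar c}$.
- Strictly positive probability measures $\nu_c$ on $\mathcal X_c$ with $\nu_{\bar c}(\bar a)=\nu_c(a)$. We write $\nu(a)$ for this value and $\nu_{\min}$ for its minimum.
- Probability measures $\mu_t$ on $\prod_i\mathcal X_{c(t,i)}$ whose $i$-th marginal is $\nu_{c(t,i)}$. The elements of the support of $\mu_t$ are the *patterns* of type $t$.
- An equivalence relation $\approx$ on each $\mathcal X_c$, such that $a\approx b$ implies $\bar a\approx\bar b$.

The relation $\approx$ is equality in most examples. We need the general case for NAE-SAT, where the spins record more than the constraints require.

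**Definition 2.1.** A *labeling* of a set of vertices assigns to each of them a pattern of its type. An edge with spins $(a,b)$ is *exact* if $b=\bar a$, *satisfied* if $b\approx\bar a$, and *violated* if it is not satisfied. A *solution* of a subgraph is a labeling of its vertices that satisfies its edges. An *obstruction* is a subgraph with no solution.

Every spin of the right class occurs at every position of some pattern. A labeling can therefore be extended over pendant trees with all new edges exact.

### 2.2. Charges

Let $\Gamma$ be the abelian group generated by $\mathcal X$ with the relations $a+\bar a=0$. The *charge* of a family of spins is its sum in $\Gamma$. It vanishes precisely when the family splits into pairs $(a,\bar a)$. In particular, exact edges have charge zero.

**Lemma 2.2.** *There is $h$ such that every finite family of elements $a+b\in\Gamma$, with $a,b\in\mathcal X$, whose sum is zero splits into subfamilies of size at most $h$ whose sums are zero.*

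*Proof.* The multiplicity vectors of the minimal nonempty zero-sum families form an antichain in some $\mathbb N^r$. This antichain is finite by Dickson's lemma. ∎

We call $(n_t)$ *admissible* if one can give the patterns integer multiplicities, of either sign, that sum to $n_t$ for each type and have total charge zero. This is necessary for a labeling with all edges exact to exist. We consider only admissible sizes.

These multiplicities form a coset of a fixed lattice. The real affine span of the coset contains the vector $(n_t\mu_t)$, because the marginals of $\mu_t$ are the $\nu_c$. We fix an integer solution within $O(1)$ of this vector, which is positive for large $n$. Let $\mathcal L$ be the set of labelings of all vertices with these pattern counts. Every $\sigma\in\mathcal L$ has charge zero. We write $j(\sigma)$ for its number of inexact edges.

### 2.3. The hypotheses

**(M)** There is $\ell_0\ge2$ with the following property. Take any path with at least $\ell_0$ vertices, of any types and through any class-compatible half-edges. At each of its two ends, choose an unused half-edge and prescribe a spin of its class. Then some labeling of the path takes these values and makes all its edges exact.

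A *coupling* is a family $\rho=(\rho_t)$, where $\rho_t$ is a law on pairs of patterns with both marginals $\mu_t$. Let $\rho_{t,i}$ be the law of the pair of $i$-th spins, and put $\bar\rho_c=m_c^{-1}\sum_{c(t,i)=c}p_t\rho_{t,i}$. We require that $\bar\rho_{\bar c}(\bar a,\bar b)=\bar\rho_c(a,b)$. Define
$$\Sigma=\sum_tp_tH(\mu_t)-\frac12\sum_cm_cH(\nu_c),\qquad \Sigma_2(\rho)=\sum_tp_tH(\rho_t)-\frac12\sum_cm_cH(\bar\rho_c),$$
$$R(\rho)=\max_c\max_{a,b\in\mathcal X_c}|\bar\rho_c(a,b)-\nu(a)\nu(b)|.$$
For two labelings, $R(\sigma,\sigma')$ is defined in the same way from the empirical law of their spins on the half-edges of each class.

**(S)** $\Sigma_2(\rho)<2\Sigma$ for every coupling with $R(\rho)>0$.

In the *planted model* we fix $\sigma^*\in\mathcal L$ and choose $G$ uniformly subject to $j(\sigma^*)=0$.

**(P)** There are $\epsilon,\delta>0$ with the following two properties.

1. $\Sigma_2(\rho)<2\Sigma$ for every coupling with $0<R(\rho)\le2\epsilon$.
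2. For large $n$, with probability at least $\delta$ in the planted model, at most $e^{n(\Sigma-\delta)}$ labelings $\sigma\in\mathcal L$ satisfy both $R(\sigma,\sigma^*)>\epsilon$ and $j(\sigma)\le\delta n$.

Condition (S) is the case $\epsilon=1$ of (P), so we assume (M) and (P) in Sections 3–6. The second part of (P) is a robust form of the bound on the planted cluster used in truncated second moment arguments such as [CEH16]. Our applications use only (S).

## 3. Proof outline

We state three propositions and deduce Theorem 1.1 from them. Put $\beta_1=\log^2n$ and $\beta_2=\log^3n$. Give an edge weight $1$ if it is exact, $e^{-\beta_1}$ if it is satisfied but inexact, and $e^{-\beta_2}$ if it is violated. Let $w(\sigma)$ be the product of the edge weights, and let
$$Z=\sum_{\sigma\in\mathcal L}w(\sigma).$$
For $\gamma>0$, let $\Xi$ be the sum of $w(\sigma)w(\sigma')$ over the pairs in $\mathcal L^2$ with $R(\sigma,\sigma')>n^{-\gamma}$ or $\max(j(\sigma),j(\sigma'))>n^{1-\gamma}$.

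**Proposition 3.1.** *There is $\gamma\in(0,0.01]$ such that, with overwhelming probability,*
$$Z\ge\exp(n\Sigma-n^{0.9})\quad\text{and}\quad\Xi\le\exp(2n\Sigma-n^{0.95}).\tag{3.1}$$

Fix this $\gamma$. For a vertex set $W$, let $U$ be the set of half-edges outside $W$ that are matched into $W$. We identify them with the *cut edges* of $W$. Let $\xi$ be a labeling of $W$ and $\tau$ an assignment of spins to $U$.

Write $w(\xi,\tau)$ for the weight of the edges meeting $W$. Let $F_\xi(\tau)$ be the sum of the weight of the remaining edges, over labelings $\zeta$ of the other vertices with $\zeta|_U=\tau$ and $\xi\cup\zeta\in\mathcal L$. Then
$$Z=\sum_{\xi,\tau}w(\xi,\tau)F_\xi(\tau),$$
and $F_\xi$ depends on $\xi$ only through its pattern counts. Put
$$\theta=\exp(n\Sigma-2n^{0.9}),\qquad \hat F_\xi=\max(F_\xi,\theta).$$

Two distinct elements $u,v\in U$ form a *conjugate pair* for $\tau$ if $\tau_v=\overline{\tau_u}$. A *move* replaces the spins of a conjugate pair by $(b,\bar b)$, for any $b$ of the same class as $\tau_u$. Moves preserve the charge of $\tau$.

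**Definition 3.2.** The set $W$ is *$J$-stable* if the following holds for all $\xi$ and $\tau$. Among any $J$ moves at $\tau$ on disjoint pairs, at least one changes $\hat F_\xi$ by a factor between $1/C_J$ and $C_J$, where $C_J=2\nu_{\min}^{-J}$.

**Proposition 3.3.** *Fix $J$ and $N$, and let $W$ be a fixed vertex set with at most $N$ half-edges. Conditionally on the induced subgraph $G[W]$, the probability that (3.1) holds and $W$ is not $J$-stable is $O(n^{-\gamma J})$, uniformly in $W$ and $G[W]$.*

The exponent does not depend on $N$. This is what allows us to choose $J$ before the size of the neighborhood.

We apply the proposition to the following sets. Take $h$ half-edges, with repetition allowed, and call the edges containing them *root edges*. Let $B$ be the set of vertices within distance $M$ of an end of a root edge. Take also a list of $r$ vertices, called the *reservoir*. Let $W$ be the union of $B$ and the reservoir. A labeling in $\mathcal L$ is *prepared* if:

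- **(R1)** At least one root edge is violated, and the distinct root edges have total charge zero.
- **(R2)** The reservoir vertices are distinct and lie outside $B$. All their edges are exact cut edges of $W$. Every pattern of every type occurs at least $r_0$ times in the reservoir.

**Proposition 3.4.** *Given positive integers $A$ and $J$, there are $M$ and $r_0$ such that the following holds for every fixed $r$ and all large $n$. Suppose that (3.1) holds, that $G$ has no obstruction with at most $M$ vertices, that $G[B]$ has excess less than $A$, and that $W$ is $J$-stable. Then the prepared labelings have total weight at most $n^{-h-1}Z$.*

*Proof of Theorem 1.1.* We may assume that $A$ is an integer. Choose $J\ge(A+h)/\gamma$, and take $M$ and $r_0$ from Proposition 3.4. The size of $B$ is at most a constant $N_1$. Let $\mathcal G$ be the event that:

- (3.1) holds;
- every subgraph with at most $N_1$ vertices has excess less than $A$;
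- $G$ has at most $n^{2/3}$ loops.

A fixed graph of excess $x$ has $O(n^{-x})$ expected copies, and the number of loops is controlled by Azuma's inequality. Hence $\mathbb P(\mathcal G^c)=O(n^{-A})$.

Let $\mathcal B$ be the event that $\mathcal G$ holds, that there is no obstruction with at most $M$ vertices, and that labelings with a violated edge carry at least half of $Z$. Since $w\le1$, it suffices to prove that $\mathbb P(\mathcal B)=O(n^{-A})$.

Choose the $h$ half-edges and the $r$ reservoir vertices uniformly and independently of $G$. Fix $G\in\mathcal B$. By (3.1), the labelings with $j(\sigma)>n^{1-\gamma}$ have weight at most $\Xi/Z=o(Z)$. So consider a labeling $\sigma$ with a violated edge and with $j(\sigma)\le n^{1-\gamma}$.

Its inexact edges have total charge zero. By Lemma 2.2, some violated edge lies in a set of at most $h$ edges of total charge zero. Thus (R1) holds with probability $\Omega(n^{-h})$. Every pattern has density bounded below, and only $o(n)$ vertices meet a loop, an inexact edge or an edge touching $B$. So if $r$ is a large constant, (R2) holds with conditional probability at least $1/2$.

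The expected weight of the prepared labelings is therefore $\Omega(n^{-h})Z$. This weight never exceeds $Z$, so Proposition 3.4 gives
$$\mathbb P(W\text{ is not }J\text{-stable}\mid G)=\Omega(n^{-h})\quad\text{on }\mathcal B.$$

On the other hand, fix the $h$ half-edges and the reservoir. For each set $W_0$, the event $\{W=W_0\}$ is determined by $G[W_0]$. By Proposition 3.3, the probability that $\mathcal G$ holds and $W$ is not $J$-stable is $O(n^{-\gamma J})$. Hence $\mathbb P(\mathcal B)=O(n^{h-\gamma J})=O(n^{-A})$. ∎

## 4. The soft partition function

In this section we prove Proposition 3.1. Suppose that the half-edges carry letters from a finite alphabet with an involution as in Section 2. Let $X_a$ of them carry the letter $a$, and let $D_c$ have class $c$. Then
$$\mathbb P(\text{at most }j\text{ edges are inexact})\le n^{O(j+1)}\,\frac{\prod_a(X_a!)^{1/2}}{\prod_c(D_c!)^{1/2}}.\tag{4.1}$$
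Indeed, we choose the inexact edges and then match the remaining half-edges letter by letter. If the total charge is zero, the probability that all edges are exact is at least $n^{-O(1)}$ times the ratio in (4.1). We use this both for spins and for pairs of spins.

We also use the standard concentration bound for random matchings [Wor99]. Suppose that switching two edges changes $g$ by at most $b$. Then
$$\mathbb P(|g-\mathbb Eg|>t)\le2\exp\big(-\Omega(t^2/nb^2)\big).\tag{4.2}$$
This applies to the planted model too, with the spins of $\sigma^*$ as classes.

*Step 1: the first moment.* By (4.1) and Stirling's formula,
$$\mathbb E\sum_\sigma w(\sigma)\mathbf 1\{j(\sigma)=j\}\le\exp\big(n\Sigma+O(n^{2/3})-\beta_1j/2\big).\tag{4.3}$$
The term $j=0$ is at least $\exp(n\Sigma-O(n^{2/3}))$. By Markov's inequality, with overwhelming probability $Z\le\exp(n\Sigma+n^{0.9})$, and the labelings with $j(\sigma)>n^{1-\gamma}$ have weight at most $\exp(n\Sigma-n^{1-\gamma})$. For $\gamma\le0.01$, the pairs containing such a labeling thus contribute at most $\exp(2n\Sigma-n^{0.98})$ to $\Xi$.

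*Step 2: pairs with $R\le\epsilon$.* Let $\rho^\bullet=(\mu_t\otimes\mu_t)$. When $R(\rho)=0$ we have $2\Sigma-\Sigma_2(\rho)=\sum_tp_t\mathrm{KL}(\rho_t\|\rho_t^\bullet)$. So by (P), the continuous function $2\Sigma-\Sigma_2$ is positive on the compact set $\{R\le2\epsilon\}$, except at $\rho^\bullet$.

The point $\rho^\bullet$ lies in the relative interior of the polytope of couplings, and $\Sigma_2$ is real analytic near it. The Łojasiewicz inequality [Ło59] bounds an analytic function below, in absolute value and locally, by a power of the distance to its zero set. Together with compactness, it gives $\kappa\ge1$ such that
$$2\Sigma-\Sigma_2(\rho)=\Omega\big(R(\rho)^\kappa\big)\quad\text{whenever }R(\rho)\le2\epsilon.\tag{4.4}$$
Set $\gamma=1/(100\kappa)$.

Group the pairs $(\sigma,\sigma')$ by their joint pattern counts and by the number $j$ of edges that are inexact in at least one of them. There are polynomially many groups. Put $u=j/n+n^{-1/3}$. The joint empirical law of a group satisfies the linear equations that define a coupling, up to an error $O(u)$. By Hoffman's error bound for linear systems [Hof52], it lies within $O(u)$ of a coupling $\rho$.

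Entropy has modulus of continuity $O(u\log n)$ at this scale. So (4.1) bounds the expected weight of the group by
$$\exp\big(n\Sigma_2(\rho)+O(n^{2/3}\log n)-\beta_1j/2\big).$$
Groups with $j$ linear in $n$ are negligible, since $|\mathcal L|=e^{O(n)}$. For the other groups with $R(\sigma,\sigma')\le\epsilon$, we have $R(\rho)\le2\epsilon$, and (4.4) applies. If moreover $R(\sigma,\sigma')>n^{-\gamma}$, then either $j\ge n^{1-\gamma}/\log n$ or $R(\rho)\ge n^{-\gamma}/2$. We conclude that
$$\mathbb E\sum_{R\le\epsilon}w(\sigma)w(\sigma')\le e^{2n\Sigma+O(n^{2/3}\log n)},\qquad\mathbb E\sum_{n^{-\gamma}<R\le\epsilon}w(\sigma)w(\sigma')\le e^{2n\Sigma-\Omega(n^{0.99})}.\tag{4.5}$$

*Step 3: pairs with $R>\epsilon$.* Choose a constant $b$ with $|\mathcal L|e^{-b\delta n}\le e^{n(\Sigma-\delta)}$, and put
$$Y(G,\sigma)=\sum_{\sigma'\in\mathcal L:\,R(\sigma,\sigma')>\epsilon}e^{-bj(\sigma')}.$$
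Call $\sigma$ *crowded* if $Y(G,\sigma)>e^{n(\Sigma-\delta/4)}$. We claim that the crowded labelings have expected weight at most $e^{n\Sigma-\Omega(n)}$. We may assume that the sum defining $Y$ is nonempty.

In the planted model, (P) gives $Y(G,\sigma^*)\le2e^{n(\Sigma-\delta)}$ with probability at least $\delta$. Applying (4.2) to $\log Y$ shows that $Y(G,\sigma^*)\le e^{n(\Sigma-\delta/2)}$ with probability $1-e^{-\Omega(n)}$.

Now suppose that $\sigma$ has $j\le\delta n/(4b)$ inexact edges in $G$. Their half-edges have charge zero, so they can be re-paired to give a graph $G'$ in which $\sigma$ is exact. We have $Y(G,\sigma)\le e^{bj}Y(G',\sigma)$, and each $G'$ arises from at most $n^{O(j)}$ graphs $G$. The crowded labelings with this value of $j$ therefore have expected weight at most $e^{-\beta_1j}n^{O(j)}e^{n\Sigma-\Omega(n)}$. Larger $j$ are covered by (4.3). This proves the claim.

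For large $n$ we have $w(\sigma')\le e^{-bj(\sigma')}$. So the partners with $R>\epsilon$ of an uncrowded $\sigma$ have weight at most $e^{n(\Sigma-\delta/4)}$. With the claim and Step 1, all pairs with $R>\epsilon$ have weight at most $e^{2n\Sigma-\Omega(n)}$ with overwhelming probability. Steps 1–3 give the bound on $\Xi$.

*Step 4: the lower bound.* Let $Z'$ be the weight of the uncrowded labelings. The estimates above give
$$\mathbb EZ'\ge e^{n\Sigma-O(n^{2/3})},\qquad\mathbb E(Z')^2\le e^{2n\Sigma+O(n^{2/3}\log n)}.$$
By the Paley–Zygmund inequality, $\log Z\ge n\Sigma-O(n^{2/3})$ with probability at least $e^{-O(n^{2/3}\log n)}$. A switching changes $\log Z$ by at most $2\beta_2$. So (4.2) gives $\mathbb E\log Z\ge n\Sigma-O(n^{5/6}\log^4n)$. A second application of (4.2) gives the bound on $Z$ in (3.1). ∎

## 5. Stability of the boundary function

In this section we prove Proposition 3.3. Condition on $G[W]$, and index the elements of $U$ by their partners in $W$. Fix $\xi$ and a list $\pi$ of $J$ disjoint ordered pairs from $U$, the $i$-th having classes $(c_i,\bar c_i)$. There are only $O(1)$ choices of $(\xi,\pi)$. It thus suffices to find, outside probability $O(n^{-\gamma J})$, one pair of $\pi$ on which every move changes $\hat F_\xi(\tau)$ by a factor at most $C_J$, for every $\tau$ that makes all $J$ pairs conjugate.

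Delete $W$ and join the pairs of $\pi$ into oriented edges $e_1,\dots,e_J$. Leave the other elements of $U$ dangling, with their indices. Call the resulting graph $G_\pi$, and do not record in it which edges are the $e_i$. The matching outside $W$ is uniform. Hence, *given $G_\pi$, the sequence $(e_1,\dots,e_J)$ is uniform among sequences of distinct edges oriented so that $e_i$ starts with class $c_i$.*

Consider the labelings $\zeta$ of $G_\pi$ with $\xi\cup\zeta\in\mathcal L$, weighted by the product $w_\pi(\zeta)$ of the edge weights in $G_\pi$. For an oriented edge $e$ that starts with class $c$, and for $a\in\mathcal X_c$, put
$$\chi_{e,a}(\zeta)=\mathbf 1\{e\text{ carries }(a,\bar a)\}-\nu(a).$$
Let $Q_a(\zeta,\zeta')$ be the average of $\chi_{e,a}(\zeta)\chi_{e,a}(\zeta')$ over all such $e$.

If the pair $(\xi\cup\zeta,\xi\cup\zeta')$ is not counted in $\Xi$, then $|Q_a|\le Cn^{-\gamma}$ for all $a$, where $C$ is a constant. Also $w_\pi(\zeta)\le e^{N\beta_2}w(\xi\cup\zeta)$. So for large $n$, (3.1) implies
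$$\sum_{\max_a|Q_a|>Cn^{-\gamma}}w_\pi(\zeta)w_\pi(\zeta')\le\theta^2n^{-J}.\tag{5.1}$$
Property (5.1) depends only on $G_\pi$. Fix a graph $G_\pi$ that has it. At the cost of a factor $2$ in probabilities, we may take the $e_i$ to be independent and uniform.

For $P\subset[J]$, a *$P$-cell* is the set of all $\zeta$ with given spins on the dangling half-edges and on both halves of each $e_i$ with $i\in P$. There are at most $|\mathcal X|^N$ such cells. A cell $X$ is *heavy* if $w_\pi(X)\ge\theta$. We write $\langle\cdot\rangle_X$ for the average over $X$ with weights $w_\pi$.

For nonempty $I\subset[J]\setminus P$, call $(P,I)$ *biased* if some heavy $P$-cell $X$ and some spins $(a_i)_{i\in I}$ satisfy
$$\Big|\Big\langle\prod_{i\in I}\chi_{e_i,a_i}\Big\rangle_X\Big|>2^{-J-1}\nu_{\min}^J.$$
The $P$-cells depend only on $(e_i)_{i\in P}$. Given these edges, for each heavy cell, (5.1) gives
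$$\mathbb E\Big[\Big\langle\prod_{i\in I}\chi_{e_i,a_i}\Big\rangle_X^2\Big]=\Big\langle\prod_{i\in I}Q_{a_i}(\zeta,\zeta')\Big\rangle_{X\times X}\le(Cn^{-\gamma})^{|I|}+n^{-J}.$$
By Markov's inequality, $(P,I)$ is biased with conditional probability $O(n^{-\gamma|I|})$.

Start from $P=\emptyset$, and replace $P$ by $P\cup I$ as long as some $(P,I)$ is biased. If this process reaches $[J]$, there is an ordered partition $I_1,\dots,I_s$ of $[J]$ such that each $(I_1\cup\dots\cup I_{l-1},I_l)$ is biased. The $l$-th of these events depends only on the edges indexed by $I_1\cup\dots\cup I_l$. So for a given partition the conditional bounds multiply to $O(n^{-\gamma J})$, and there are $O(1)$ partitions.

Otherwise the process stops at some $P\ne[J]$ for which no $(P,I)$ is biased. Expanding the product of indicators shows that, in every heavy $P$-cell $X$ and for all spins $a_i$,
$$\Big\langle\prod_{i\notin P}\mathbf 1\{e_i\text{ carries }(a_i,\bar a_i)\}\Big\rangle_X\ge\tfrac12\nu_{\min}^J.\tag{5.2}$$

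Choose $i\notin P$. Let $\tau$ make all $J$ pairs conjugate, and let $\tau'$ arise from a move on the $i$-th pair. Then $F_\xi(\tau)$ and $F_\xi(\tau')$ are the $w_\pi$-weights of two events of the form (5.2) inside the same cell $X$. If $X$ is heavy, their ratio lies between $1/C_J$ and $C_J$. If not, then $\hat F_\xi(\tau)=\hat F_\xi(\tau')=\theta$. ∎

## 6. Certificates and the repair of violated edges

### 6.1. From sensitivity to certificates

Let $U$ be any finite set of half-edges. For a spin assignment $\tau$ on $U$, call $\tau$ *$s$-rich* if for each class $c$ it has $s$ disjoint conjugate pairs of classes $(c,\bar c)$. After a maximal family of disjoint conjugate pairs is removed, the remaining spins are determined by the charge. So richness depends only on $U$ and on the charge of $\tau$.

**Lemma 6.1.** *For every $J$ there is $J'$, independent of $U$, with the following property. Let $f$ be a function of the spin assignments on $U$. Suppose that at no assignment are there $J$ moves on disjoint pairs that each alter $f$. Then every $J'$-rich $\tau$ has a set $U_0\subset U$ with $|U_0|\le J'$ such that $f(\tau')=f(\tau)$ whenever $\tau'$ has the same charge as $\tau$ and agrees with it on $U_0$.*

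*Proof.* **Step 1: sequences of moves.** We show that for each $m$ there is $b_m$ with the following property. At any $\tau$, take pairwise disjoint sets, and inside each a sequence of at most $m$ moves. Then fewer than $b_m$ of these sequences alter $f$ when applied alone.

We may take $b_1=J$. Suppose that $b$ such sequences $\psi_1,\dots,\psi_b$, each of at most $m+1$ moves, all alter $f$ at $\tau$. Let $\phi_i$ be $\psi_i$ without its last move. Choose distinct indices $i_1,\dots,i_J$ uniformly at random. Put $\tau^0=\phi_{i_1}\cdots\phi_{i_J}\tau$, and define $\tau^l$ in the same way with $\psi_{i_l}$ in place of $\phi_{i_l}$.

We reach $\tau^0$ from $\tau$, and $\tau^l$ from $\psi_{i_l}\tau$, by applying the $\phi$'s one at a time. By induction, each application alters $f$ with conditional probability at most $b_m/(b-J)$. If $b>J+J(J+1)b_m$, then with positive probability none of them does. In that case
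$$f(\tau^0)=f(\tau)\ne f(\psi_{i_l}\tau)=f(\tau^l)\quad\text{for all }l.$$
But $\tau^1,\dots,\tau^J$ arise from $\tau^0$ by $J$ moves on disjoint pairs. This is a contradiction, so $b_{m+1}$ exists.

**Step 2: bounded changes.** A *change* at $\tau$ is a modification that preserves the charge. Its *support* is the set of modified positions. We claim that a change with support $S$ can be realized by at most $5|S|$ moves. These use $S$ together with one helper conjugate pair of each class outside $S$, and the helpers are restored at the end.

For both the old and the new assignment on $S$, take a maximal family of disjoint conjugate pairs and move each to a fixed reference value. The two results have the same multiset of spins. It is therefore enough to exchange the spins $a,b$ at two positions $u,v$ of the same class. With a helper pair $(y,y')$, this takes four moves:

1. Move $(y,y')$ to $(\bar a,a)$.
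2. Move $(u,y)$ to $(b,\bar b)$.
3. Move $(v,y)$ to $(a,\bar a)$.
4. Restore $(y,y')$.

Put $b(s)=b_{5s}$. If $\tau$ is sufficiently rich in terms of $s$, then any $b(s)$ changes with disjoint supports of size at most $s$ can be given private helpers. By Step 1, they cannot all alter $f$.

**Step 3: the certificate.** Call a change at $\tau$ *minimal* if it alters $f$ and its support is minimal under inclusion among such changes. Let $\tau'$ be the result of a minimal change with support $S$.

A position $u$ contributes $\tau'_u+\overline{\tau_u}$ to the difference of the charges. By Lemma 2.2, $S$ splits into blocks of size at most $h$ on each of which the charge is preserved. By minimality, undoing any one block restores the value $f(\tau)$. These undoings are disjoint changes that alter $f$ at $\tau'$, and $\tau'$ is as rich as $\tau$. Hence $|S|\le s:=h\,b(h)$.

Take a maximal family of minimal changes at $\tau$ with disjoint supports, and let $U_0$ be the union of these supports. By Step 2, $|U_0|\le s\,b(s)$. A change that avoids $U_0$ and alters $f$ would contain the support of a further minimal change, which is impossible. It remains to take $J'$ large enough for the size and richness bounds used above. ∎

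### 6.2. Relabeling the ball

Given $A$ and $J$, take $J'$ from Lemma 6.1 and put
$$m=2h+J',\qquad M=3(A+m)(\ell_0+1).$$

**Lemma 6.2.** *Suppose that $G$ has no obstruction with at most $M$ vertices and that $G[B]$ has excess less than $A$. Let $\xi$ be a labeling of $B$, and let $V_0$ be a set of at most $J'$ vertices of $B$, each incident to an edge leaving $B$. Then there is a labeling $\xi'$ of $B$ such that:*

1. *$\xi'$ agrees with $\xi$ on $V_0$;*
2. *every root edge is satisfied;*
3. *every other edge of $G[B]$ is satisfied or has the same spins as under $\xi$.*

*Proof.* Mark the vertices of $V_0$ and the ends of the root edges. There are at most $m$ marks, and each component of $G[B]$ has one. Repeatedly delete unmarked vertices of degree one. This preserves the excess.

In what remains, call a vertex *special* if it is marked or has degree at least $3$. The sum of $\deg(v)-2$ is less than $2A$, and each marked vertex contributes at least $-2$. So there are at most $2A+3m$ special vertices. The edges split into *threads*, which are paths or cycles with special ends and non-special interior vertices. The number of threads is the number of special vertices plus the excess, so it is less than $3A+3m$.

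Delete the interior of each thread with at least $\ell_0$ interior vertices. The remaining graph $K$ has at most $M$ vertices and contains all root edges. A component of $K$ that contains a root edge lies at distance less than $M$ from an end of that edge. It therefore avoids $V_0$, whose vertices are at distance exactly $M$ from the ends of the root edges.

Label each such component by one of its solutions, and keep $\xi$ on the other components. By (M), the deleted threads can be labeled so that all their edges are exact. Finally, extend over the deleted trees with exact edges. ∎

### 6.3. Proof of Proposition 3.4

Let $d_{\max}$ be the largest degree and $N_1$ the bound on $|B|$. Put $r_0=2J'+4d_{\max}N_1$. Let $N$ bound the number of half-edges of $W$.

Suppose that the prepared labelings have weight greater than $n^{-h-1}Z$. Being prepared depends only on $(\xi,\tau)$, which takes $O(1)$ values. So some prepared $(\xi,\tau)$ satisfies
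$$w(\xi,\tau)F_\xi(\tau)\ge n^{-h-2}Z.\tag{6.1}$$

*The certificate.* List the values of $\hat F_\xi$ in increasing order, and cut the list wherever two consecutive values have ratio greater than $C_J$. Let $f$ record the block that contains the value. Since $W$ is $J$-stable, $f$ satisfies the hypothesis of Lemma 6.1.

There are at most $|\mathcal X|^N$ values, so within a block $\hat F_\xi$ varies by a bounded factor. By (6.1) and (3.1), $F_\xi(\tau)/\theta\to\infty$. By (R2), $\tau$ is $J'$-rich. Lemma 6.1 thus gives a set $U_0$ of at most $J'$ cut edges such that
$$F_\xi(\tau')=\Omega(F_\xi(\tau))\tag{6.2}$$
for every $\tau'$ that has the same charge as $\tau$ and agrees with it on $U_0$.

*The new labeling.* Relabel $B$ by Lemma 6.2, with $V_0$ the set of vertices of $B$ incident to $U_0$. For each $v\in B$, choose a new reservoir vertex that is not incident to $U_0$ and carries the pattern $\xi'_v$. Give it the pattern $\xi_v$. The resulting labeling $\xi'$ of $W$ has the same pattern counts as $\xi$, so $F_{\xi'}=F_\xi$.

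Let $\tau''$ agree with $\tau$ on $U_0$ and make every other cut edge exact for $\xi'$. Let $\mathcal I$ consist of the root edges, together with the edges whose spins differ between $(\xi,\tau)$ and $(\xi',\tau'')$. All edges of $\mathcal I$ are satisfied in $(\xi',\tau'')$.

*Restoring the charge.* We obtain $\tau'$ from $\tau''$ by altering the outer spins of some reservoir edges, as follows.

- For each non-root edge of $\mathcal I$ that was inexact in $(\xi,\tau)$, with spins $(a,b)$, we give a reservoir edge the spins $(a,b)$.
- For each edge of $\mathcal I$ that is inexact in $(\xi',\tau'')$, with spins $(a,b)$, we give a reservoir edge the spins $(\bar a,\bar b)$. This edge is satisfied, and its charge cancels that of $(a,b)$.

Each time we use an edge that already has the required inner spin, at a new reservoir vertex that was not relabeled and is not incident to $U_0$. Only edges meeting $B$ can trigger either rule, so at most $2d_{\max}N_1$ vertices are needed. The choice of $r_0$ provides them.

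The root edges originally had total charge zero. Hence the edges meeting $W$ have the same total charge under $(\xi',\tau')$ as under $(\xi,\tau)$. Since $\xi'$ and $\xi$ have the same charge, so do $\tau'$ and $\tau$, and (6.2) applies.

*The gain.* Every violated non-root edge was either kept or replaced by one violated reservoir edge. The violated root edges have disappeared, and no other violation was created. Thus $w(\xi',\tau')\ge e^{\beta_2-N\beta_1}w(\xi,\tau)$. By (6.1) and (6.2),
$$Z\ge w(\xi',\tau')F_{\xi'}(\tau')=\Omega\big(e^{\beta_2-N\beta_1}n^{-h-2}\big)Z.$$
This is impossible for large $n$. ∎

## 7. Proofs of Theorems 1.2 and 1.3

We first record how to count small obstructions. Let $S_1$ and $S_2$ be connected subgraphs with minimum degree at least $2$ and positive excess, with $S_2\not\subset S_1$. Then $S_1\cup S_2$ has larger excess than $S_1$. This is clear if they are disjoint. Otherwise, every new vertex meets at least two new half-edges, and some new edge has an end in $S_1$.

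By the Bonferroni inequalities, the probability that $G$ contains one of finitely many such graphs is asymptotic to the expected number of copies of those with the smallest excess. For simple subgraphs this remains true after conditioning $G$ to be simple. Indeed, the probability of simplicity has a positive limit, which does not change if we condition on a given simple copy [Wor99].

### 7.1. Random regular NAE-SAT

We use the truncated coloring model of Sly, Sun and Zhang [SSZ], described in [NSS2, §2]. Fix a large truncation level $T$ and a tilt $\lambda$ slightly below the critical value $\lambda_T^\star$. Let $H^\star$ be the optimal profile.

There are two classes, for the variable side and the clause side. The spins of each class are the colors in the support of $\bar H^\star$, and the involution exchanges the two copies. There is one variable type, with $p_t=1$, and one clause type for each literal vector $\mathtt L\in\{0,1\}^k$, with $p_t=2^{-k}d/k$.

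For $\mu_t$ we take the optimal variable law $\dot H^\star$ and the optimal clause laws $\hat H^{\mathtt L}$ given the literals. All their marginals equal $\bar H^\star$ [NSS2, §4]. With these choices our $\Sigma$ equals the entropy term $\Sigma(H^\star)$ of [NSS2]. We condition on the literals. With overwhelming probability, the type counts are within $n^{2/3}$ of their means.

The colors are the *frozen* colors $\mathtt r_x,\mathtt b_x$ for $x\in\{0,1\}$, called red and blue, and finitely many *free* colors. We put $\mathtt r_x\approx\mathtt b_x$ and make no other identifications. We use the following features of the definition.

- **(C1)** A variable pattern is either entirely free or a tuple in $\{\mathtt r_x,\mathtt b_x\}^d$ with at least one red. All tuples of the second kind are patterns.
- **(C2)** Every assignment that satisfies a clause gives a clause pattern. It is red at the position whose literal value differs from all others, if there is one, and blue elsewhere. In any clause pattern with a red entry, all other entries are blue.
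- **(C3)** A clause pattern is *separating* if two frozen entries have different literal values. Every other pattern has at least two free entries. A free color that occurs in a separating pattern also forms a pattern with any blue entries that show each literal value at least twice.
- **(C4)** A free color records a finite tree in each direction. Along an exact path of free variables and non-separating clauses, the forward tree grows strictly at each variable. Such paths therefore have length $O(T)$ and cannot close into cycles.

We also use one second moment estimate. A coloring with profile $H$ has tilted weight $e^{n\lambda s(H)}$, where $s$ is linear. Let $H^\bullet$ be the profile of an independent pair. The following combines [SSZ, Propositions 3.4 and 3.10] with [NSS1, Proposition 4.20], as in [NSS2, §5.1].

**Proposition 7.1** ([SSZ, NSS1]). *Let $k\ge k_0$ and $d/k\in(\alpha_{\rm cond},\alpha_{\rm sat})$, and fix $\eta>0$. Consider pairs of $T$-truncated colorings whose profiles are both within $n^{-1/2}\log^2n$ of $H^\star$, and whose joint profile is farther than $\eta$ from $H^\bullet$. Their expected total tilted weight is at most $n^{-\omega(1)}\exp\{2n(\Sigma+\lambda s(H^\star))\}$.*

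*Condition (S).* Suppose that a coupling $\rho$ has $R(\rho)>0$ and $\Sigma_2(\rho)\ge2\Sigma$. The integer vectors of joint pattern counts that have charge zero and are supported on the support of $\rho$ form a lattice. Its real span contains $(p_t\rho_t)$. So for infinitely many $n$, there is such a vector with $n$ variables that lies within $O(1)$ of $(np_t\rho_t)$.

The corresponding literal counts occur with probability $n^{-O(1)}$. By the lower bound following (4.1), the expected number of pairs of colorings with these counts is at least $n^{-O(1)}e^{2n\Sigma}$. Each pair has tilted weight $e^{2n\lambda s(H^\star)+O(1)}$. The edge marginal of $H^\bullet$ is $\bar H^\star\otimes\bar H^\star$, so these pairs stay a fixed distance from $H^\bullet$. This contradicts Proposition 7.1.

*Condition (M).* Extend the spin prescribed at one end to any exact labeling of the path. By (C4), a frozen variable or a separating clause occurs within $O(T)$ steps. By (C1)–(C3), we can relabel that vertex, keeping its incoming spin, so that its outgoing spin is blue. Do the same from the other end.

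Color the edges in between blue, with equal values on the two path edges at each variable. A clause accepts any two blue spins at two given positions. So the two sides can be joined as soon as the middle part contains a clause.

*Admissibility.* Start with frozen patterns at all clauses. Two satisfying assignments of a clause can differ in exactly one coordinate. Adding multiples of the difference of their patterns, we can make the signed number of clause half-edges with value $1$ equal to zero. Give all variables the value $0$. Differences of patterns from (C1) then exchange $\mathtt b_x$ for $\mathtt r_x$ in any signed amount, which balances all four frozen colors.

*Proof of Theorem 1.2.* If the clauses of a subgraph are jointly satisfiable, then (C1) and (C2) turn a satisfying assignment into a solution of that subgraph. Here we use $\mathtt r_x\approx\mathtt b_x$. So an obstruction with at most $M$ vertices yields an unsatisfiable set of at most $M$ clauses.

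Conversely, take a solution of the spin system on $G$, and give each frozen variable its value. This satisfies the separating clauses. By (C3) and (C4), the other clauses and the free variables form a forest in which each clause has at least two variables. Root each tree at a variable, and satisfy each clause by the choice of a child. Thus the formula is satisfiable, and Theorem 1.1 gives (a).

A minimal unsatisfiable formula is connected and has minimum degree at least $2$. If it has $f$ clauses and $v$ variables, then $v\le f$, by the following argument of Seymour [Sey74]. If $v>f$, some nonzero $y\in\mathbb R^v$ makes the signed sum of the variables in every clause vanish. Assign the variables in the support of $y$ according to their signs. This satisfies every clause that meets the support, and the other clauses can be satisfied by minimality, a contradiction.

The factor graph of a minimal unsatisfiable formula therefore has excess
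$$kf-f-v\ge(k-2)f.$$
The smallest excess is attained only by a single clause that repeats one literal $k$ times. The expected number of such clauses is
$$\frac{nd}k\cdot\frac{n(d)_k}{(nd)_k}\cdot2^{1-k}.$$
Together with (a), this proves (b).

If no clause repeats a variable, each clause excludes a fraction $2^{1-k}$ of all assignments. Then $f\ge2^{k-1}$, which gives the upper bound in (c).

For the lower bound, take a complete binary decision tree of depth $k-1$ with distinct variables at its internal nodes, and one more variable $x_0$. For each leaf, form the clause consisting of $x_0$ and the $k-1$ literals that equal $0$ on the path to that leaf. Every assignment with $x_0=0$ violates one of these clauses. By negation symmetry, the formula is unsatisfiable.

It has $f=v=2^{k-1}$, and its degrees are at most $2^{k-1}\le d$. Its excess is $(k-2)2^{k-1}$, so it appears with probability $\Theta(n^{-(k-2)2^{k-1}})$. ∎

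### 7.2. Colorings

*Proof of Theorem 1.3(a).* A half-edge carries a pair $(x,y)$ of distinct colors, for its own vertex and for the neighbor. The involution exchanges $x$ and $y$. Under $\mu$, the color $x$ is uniform, and the $d$ neighbor colors are independent and uniform among the other colors. Solutions correspond to proper colorings, and
$$\Sigma=\log q+\tfrac d2\log(1-1/q).$$
Condition (M) holds with $\ell_0=3$. Every large $n$ with $nd$ even is admissible, since a $d$-fold perfect matching or a $(d/2)$-fold cycle is $q$-colorable.

Given a coupling $\rho$, let $\rho_0$ be the joint law of the two colors of a vertex. Then $\bar\rho$ is a law on pairs of such color pairs, with both marginals $\rho_0$. Subadditivity and concavity of entropy give $H(\rho)\le H(\rho_0)+d(H(\bar\rho)-H(\rho_0))$. Since $\bar\rho$ is supported on pairs that are proper in both colorings,
$$\Sigma_2(\rho)\le H(\rho_0)-\frac d2\mathrm{KL}(\bar\rho\|\rho_0\otimes\rho_0)\le H(\rho_0)+\frac d2\log\Big(1-\frac2q+\|\rho_0\|_2^2\Big).\tag{7.1}$$

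Achlioptas and Naor [AN05, Theorem 7] proved that, with $(q-1)\log(q-1)$ in place of $d/2$, the right side is maximized by the uniform law among all $\rho_0$ with uniform marginals. The uniform law is also the unique minimizer of $\|\rho_0\|_2$. Since $d/2<(q-1)\log(q-1)$, it is the unique maximizer in (7.1), with value $2\Sigma$. Equality in (7.1) then forces $\bar\rho=\nu\otimes\nu$. This proves (S).

A minimal simple graph that is not $q$-colorable is connected and has minimum degree at least $q$. Its excess is therefore at least $(q+1)(q-2)/2$, with equality only for $K_{q+1}$. The expected number of copies of $K_{q+1}$ is asymptotic to
$$\binom n{q+1}\,((d)_q)^{q+1}\,(nd)^{-q(q+1)/2}.$$
Apply Theorem 1.1 with $A>(q+1)(q-2)/2$, and condition on simplicity. ∎

*Proof of Theorem 1.3(b).* Let the spins be the $d$ colors with the trivial involution, and let $\mu$ be uniform on the permutations of $[d]$. Solutions are proper edge colorings, (M) holds with $\ell_0=2$, and every even $n$ is admissible.

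Given a coupling $\rho$ of two permutations $\sigma$ and $\sigma'$, let $g=\sigma'\sigma^{-1}$. Then $\bar\rho(a,b)=d^{-1}\mathbb P(g(a)=b)$. Measuring relative entropies against uniform laws, we obtain
$$2\Sigma-\Sigma_2(\rho)\ge\mathrm{KL}(g)-\frac12\sum_a\mathrm{KL}(g(a)).\tag{7.2}$$

Put $f_a(b)=\sqrt{d\,\mathbb P(g(a)=b)}$, and let $u$ be a uniform permutation. The inequality of Carlen, Lieb and Loss [CLL06, Theorem 1.1] gives $\mathbb E\prod_af_a(u(a))\le1$. For $d\ge3$ it is strict unless every $f_a$ is constant. By the variational formula for relative entropy, the right side of (7.2) is at least $-\log\mathbb E\prod_af_a(u(a))$. This is positive when $R(\rho)>0$, which proves (S). Apply Theorem 1.1 and condition on simplicity. ∎
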